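\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\BIC}{BIC}
\DeclareMathOperator{\RSS}{RSS}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Roots Versus Stumps: A Short Consistency Proof \\
for the Alpha-Trimming Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the modified Bayesian information
criterion of Surjanovic, Henrey, and Loughin chooses consistently between a
regression tree with no splits and a tree with one split. The original proof,
like the standard argument for a single change-point, finds the distribution
of the improvement produced by a split and then bounds its tails. We never
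find this distribution. Instead, both fits are compared with the sum of the
squared true errors. When a split is present, the law of large numbers then
gives the result in one line. When it is absent, one exact Gaussian integral
and a union bound suffice. The penalty is unchanged, any consistent variance
estimator is allowed, and the features need not have a density.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Regression trees \citep{breiman1984} are built by splitting the feature space
repeatedly, and no split can increase the training error. A pruning rule must
therefore decide whether a given improvement is larger than noise alone would
produce. The decision is delicate because the split has been selected as the
best of many candidates.

\citet{surjanovic2024} make this decision with a modified version of the
Bayesian information criterion (BIC) of \citet{schwarz1978}, which forms the
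basis of their \emph{alpha-trimming} algorithm for random forests. Their main
theorem, stated in two parts as their Propositions~1 and~2, is that the
criterion is consistent. If the data come from a tree with no splits (a
\emph{root}) or with one split (a \emph{stump}), then the probability of
selecting the right model tends to one. Their proof uses the distribution
theory of quadratic forms, a Gaussian tail inequality, conditioning on the
random sizes of the nodes, and a Chernoff bound for the non-central
chi-squared distribution.

All four of these ingredients can be removed. We use an observation that is
familiar in multiple change-point analysis \citep{yao1988,fearnhead2019}:
\emph{least squares in a correct model fits the data at least as well as the
true regression function does.} It follows that only the fit of the wrong model
has to be studied, and here that fit is very simple in both cases. The mean
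squared residual of a wrongly fitted root is the sample variance of the
responses. A wrongly fitted split improves on the true regression function by
an exponential random variable.

Notation is fixed in Section~\ref{sec:preliminaries}. In
Section~\ref{sec:consistency} we define the criterion, state the results, and
compare the argument with earlier ones. Section~\ref{sec:conclusion} concludes,
and Appendix~A contains the complete proofs.

\section{Preliminaries and notation}
\label{sec:preliminaries}
Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair
$(X,Y)\in\reals^d\times\reals$, where $d$ is fixed and $n\geq 3$. Suppose that
\[
  Y \mid X=x \sim N(m(x),\sigma^2), \qquad \sigma^2>0.
\]
The errors $\varepsilon_i=Y_i-m(X_i)$ are then i.i.d.\ $N(0,\sigma^2)$ and
independent of the features. We denote their sum of squares by
\[
  S=\sum_{i=1}^n \varepsilon_i^2.
\]

For a non-empty set of indices $A$, let $\bar Y_A$ be the average response in
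$A$ and put $\RSS(A)=\sum_{i\in A}(Y_i-\bar Y_A)^2$. The only algebraic fact
that we need is the usual expansion
\begin{equation}
  \label{eq:expansion}
  \RSS(A)=\sum_{i\in A}(Y_i-c)^2-|A|\,(\bar Y_A-c)^2, \qquad c\in\reals.
\end{equation}

A \emph{candidate split} $(A,B)$ is obtained by sorting the observations on
one of the $d$ coordinates, with any ties broken by index, and placing the
first $k$ in $A$ and the rest in $B$, where $1\leq k\leq n-1$. There are at
most $d(n-1)$ candidate splits, and they are determined by the features. The
residual sums of squares of the fitted root and the fitted stump are
\[
  R_0=\RSS(\{1,\ldots,n\}), \qquad
  R_1=\min_{(A,B)}\,\{\RSS(A)+\RSS(B)\},
\]
with the minimum taken over all candidate splits.

\section{Consistency of the modified BIC}
\label{sec:consistency}
We recall the two models in Section~\ref{sec:models} and the criterion in
Section~\ref{sec:criterion}. The results appear in Section~\ref{sec:theory},
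followed by a discussion of related arguments in Section~\ref{sec:previous}.

\subsection{Tree roots and stumps}
\label{sec:models}
In the \emph{root model}, $m$ is equal to a constant $\mu$. In the
\emph{stump model} there are a coordinate $j$, a location $l$, and values
$\mu_1\neq\mu_2$ such that
\[
  m(x)=\begin{cases}\mu_1, & x^{(j)}<l,\\ \mu_2, & x^{(j)}\geq l,\end{cases}
  \qquad\text{and}\qquad 0<\Pr(X^{(j)}<l)<1.
\]
Nothing else is required of the distribution of $X$. \citet{surjanovic2024}
assume that $X$ has a strictly positive density on $[0,1]^d$ and that
$l\in(0,1)$, so their setting is a special case.

\subsection{The information criterion}
\label{sec:criterion}
At a variance value $v>0$, the criteria of \citet{surjanovic2024} are
\[
  \BIC_0(v)=n\log(2\pi v)+\frac{R_0}{v}+2\log n, \qquad
  \BIC_1(v)=n\log(2\pi v)+\frac{R_1}{v}+5\log n,
\]
and the model with the smaller value is selected. The choice is thus governed
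by the sign of
\begin{equation}
  \label{eq:sign}
  v\,\{\BIC_0(v)-\BIC_1(v)\}=R_0-R_1-3v\log n.
\end{equation}
When the variance is known, both penalties are reduced by $\log n$, which
leaves \eqref{eq:sign} as it is.

\subsection{Theoretical results}
\label{sec:theory}
The next two propositions make up the consistency theorem. In both,
$\hat\sigma_n^2$ is a positive estimator that may depend on the data in any
way.

\begin{proposition}
\label{prop:root}
Under the root model, if $\hat\sigma_n^2\pto\sigma^2$, then
\[
  \Pr\bigl(\BIC_0(\hat\sigma_n^2)<\BIC_1(\hat\sigma_n^2)\bigr)\to 1,
  \qquad n\to\infty.
\]
\end{proposition}

\begin{proposition}
\label{prop:stump}
Under the stump model, if $\hat\sigma_n^2\pto\sigma^2$, then
\[
  \Pr\bigl(\BIC_1(\hat\sigma_n^2)<\BIC_0(\hat\sigma_n^2)\bigr)\to 1,
  \qquad n\to\infty.
\]
\end{proposition}

In each proof we replace the residual sum of squares of the correct model by
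its upper bound $S$. This gives
\[
  R_0-R_1\leq S-R_1 \quad\text{(root model)}, \qquad
  R_0-R_1\geq R_0-S \quad\text{(stump model)},
\]
and each inequality points in the direction that is needed. The replacement
does not weaken the error bound under the root model. For known variance,
taking $t=3\log n$ in \eqref{eq:union} below bounds the probability of a wrong
choice by $d(n-1)n^{-3/2}$, exactly as in the original proof. Under the stump
model the argument makes no use of normality, and it applies to any errors
with conditional mean zero and finite variance.

The propositions insert one variance estimate into both criteria. The
alpha-trimming algorithm itself gives each model its own estimate, $R_0/n$ or
$R_1/n$, and multiplies the penalties by a tuning parameter $\alpha$. Applied
to a fitted stump, it keeps the split if and only if
\begin{equation}
  \label{eq:rule}
  n\log(R_0/R_1)>3\alpha\log n.
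\end{equation}
The same argument covers this rule. We record this as a supplement, which is
not needed for the two propositions above.

\begin{proposition}
\label{prop:rule}
Fix $\alpha>2/3$. As $n\to\infty$, the probability of \eqref{eq:rule} tends to
zero under the root model and to one under the stump model.
\end{proposition}

\subsection{Previous work}
\label{sec:previous}
After the data are sorted on one coordinate, choosing between a root and a
stump amounts to testing for a change in mean. \citet{surjanovic2024} point
out this connection and relate their criterion to that of \citet{shen2011}.
The shortest earlier argument that we know is given by
\citet[Sections~1.1 and~1.2]{fearnhead2022}, for a single sequence with known
variance and a non-random change location. They rewrite the improvement from a
split as a squared cumulative sum (CUSUM) statistic,
\[
  R_0-\RSS(A)-\RSS(B)=\frac{|A|\,|B|}{n}\,(\bar Y_A-\bar Y_B)^2,
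\]
deduce its central or non-central chi-squared distribution, and quote a tail
bound for each case. Table~\ref{tab:steps} sets this argument and the original
one beside ours. The union bound is common to all three, and the larger saving
is under the stump model. One could also shorten the CUSUM argument by taking
limits in the identity above. That route still needs the identity, a guarantee
that both nodes are occupied, and the limits of the node proportions and node
means. None of these appears in our proof.

\begin{table}[t]
\centering
\small
\caption{Ingredients of three arguments for consistency.}
\label{tab:steps}
\medskip
\begin{tabular}{l|lll}
\hline
Step & Surjanovic et al. & Fearnhead--Fryzlewicz & This paper \\ \hline
Root: one split & quadratic forms & CUSUM identity
  & expansion \eqref{eq:expansion} \\
Root: tail & $\chi^2_1$ inequality & $\chi^2_1$ inequality
  & exactly $e^{-t/2}$ \\
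Root: all splits & union bound & union bound & union bound \\
Stump: node sizes & conditioning, truncation & fixed by design & not needed \\
Stump: distribution & non-central $\chi^2_1$ & non-central $\chi^2_1$
  & not needed \\
Stump: conclusion & Chernoff bound & quoted tail bound
  & law of large numbers \\ \hline
\end{tabular}
\end{table}

The comparison with the true errors is borrowed from work on multiple
change-points. It goes back at least to the consistency proof of
\citet{yao1988} for the Schwarz criterion, and \citet{fearnhead2019} use it
explicitly for robust loss functions. Those proofs address a harder problem
and are correspondingly longer. Yao's, for example, rests on a sharp maximal
bound for normal sums over all subintervals, as \citet{fearnhead2024} explain.
Our contribution is to notice that for roots and stumps the comparison leaves
almost nothing to prove. Under the stump model the unsorted responses are
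i.i.d., so their sample variance can be handled without reference to the
split. Under the root model the two nodes can be treated jointly, which makes
the tail exactly exponential. Separate union bounds for the two nodes would
allow about $2\log n$ for each, exceeding the available $3\log n$ in total.

More general results are available for penalized change-point estimation
\citep{wang2020,zheng2022} and for the uniform concentration of split
improvements in regression trees \citep{xu2026}. The bounds of
\citet{wang2020} and \citet{xu2026} are stated with unspecified constants, so
they do not by themselves justify the coefficient $3$ in \eqref{eq:sign}. No
result from any of these papers is used below.

\section{Conclusion}
\label{sec:conclusion}
Consistency of the modified BIC for roots and stumps follows from the
expansion of a square, one Gaussian integral, a union bound, and the law of
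large numbers. The proof needs no density for the features, and it extends to
the separate variance estimates used in alpha-trimming when $\alpha>2/3$. We
do not claim that this range of $\alpha$ is the largest possible. Like the
original theorem, our results concern one splitting decision on an i.i.d.\
sample, and they do not address bootstrap samples or nodes produced by earlier
data-dependent splits.

\appendix
\section*{Appendix A: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
Write $U_A=\sum_{i\in A}\varepsilon_i/(\sigma\sqrt{|A|})$. Apply
\eqref{eq:expansion} with $c=\mu$, first to the whole sample and then to the
two parts of each candidate split. This gives
\[
  R_0\leq S, \qquad S-R_1=\sigma^2\max_{(A,B)}\,(U_A^2+U_B^2).
\]
Given the features, $A$ and $B$ are fixed disjoint sets, so $U_A$ and $U_B$
are independent standard normal variables. In polar coordinates, for $t\geq0$,
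\[
  \Pr(U_A^2+U_B^2\geq t \mid X_1,\ldots,X_n)
  =\int_{\sqrt t}^{\infty} r e^{-r^2/2}\,dr=e^{-t/2}.
\]
Summing over the candidate splits and averaging over the features, we obtain
\begin{equation}
  \label{eq:union}
  \Pr(R_0-R_1\geq\sigma^2t)\leq\Pr(S-R_1\geq\sigma^2t)\leq d(n-1)e^{-t/2}.
\end{equation}
By \eqref{eq:sign}, and by \eqref{eq:union} with $t=2.5\log n$,
\begin{align*}
  \Pr\bigl(\BIC_0(\hat\sigma_n^2)\geq\BIC_1(\hat\sigma_n^2)\bigr)
  &=\Pr(R_0-R_1\geq 3\hat\sigma_n^2\log n)\\
  &\leq d\,n^{-1/4}+\Pr(3\hat\sigma_n^2<2.5\,\sigma^2)\to0. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stump}]
Some candidate split has $m(X_i)$ constant on each of its parts: take
$A=\{i:X_i^{(j)}<l\}$, or take any candidate if all observations lie on the
same side of $l$. Applying \eqref{eq:expansion} to each part, with $c$ equal
to the constant on that part, gives $R_1\leq S$. Now $R_0/n$ is the sample
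variance of the i.i.d.\ variables $Y_i$, and $S/n$ is the average of the
i.i.d.\ variables $\varepsilon_i^2$. By the law of large numbers,
\[
  \frac{R_0-R_1-3\hat\sigma_n^2\log n}{n}
  \geq\frac{R_0}{n}-\frac{S}{n}-3\hat\sigma_n^2\,\frac{\log n}{n}
  \pto\Var(Y)-\sigma^2=\Var(m(X)).
\]
The limit is positive because $m(X)$ takes two distinct values with positive
probability. Hence \eqref{eq:sign}, at $v=\hat\sigma_n^2$, is positive with
probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
The responses are almost surely distinct and $n\geq3$, so $R_0$ and $R_1$ are
almost surely positive.

Under the root model, fix $b$ with $2<b<3\alpha$. By \eqref{eq:union}, the
event $0\leq S-R_1\leq b\sigma^2\log n$ has probability tending to one. Since
$S/n\pto\sigma^2$, it follows that $R_1/n\pto\sigma^2$. On the same event, the
inequalities $\log u\leq u-1$ and $R_0\leq S$ give
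\[
  \frac{n\log(R_0/R_1)}{\log n}
  \leq\frac{S-R_1}{(R_1/n)\log n}
  \leq\frac{b\sigma^2}{R_1/n}.
\]
The right side converges in probability to $b<3\alpha$, so the probability of
\eqref{eq:rule} tends to zero.

Under the stump model, $R_1\leq S$ gives
\[
  \log\frac{R_0}{R_1}\geq\log\frac{R_0}{S}
  \pto\log\Bigl(1+\frac{\Var(m(X))}{\sigma^2}\Bigr)>0.
\]
Since $3\alpha(\log n)/n\to0$, the probability of \eqref{eq:rule} tends to
one.
\end{proof}

\end{document}
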